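# Standard error and normal approximation of a Bernstein density estimate when the initial guess is wrong

Claude

*Autonomous unpublished manuscript*

**Abstract**

Albers and Schaafsma [1] found the limit distribution of a density estimate $f_n(x)$ in the case that its initial guess $\psi$ equals the true density. They left open the case of a wrong guess, and the behaviour of the versions $f_n^{(m)}$ based on subsamples of size $m$. We treat both at a fixed interior point $x$ with $\psi(x)>0$.

Under a local growth condition, the standardized estimate is within Wasserstein distance $O(m^{1/4}n^{-1/2})$ of the normal law, uniformly in $2\le m\le n$. The condition holds as soon as the distribution function has a finite positive derivative at the single point $x$. In that case, and for $m\to\infty$, we find the asymptotic standard error explicitly. With additional smoothness we also find the bias and the optimal $m$.

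## 1 Introduction

Let $X_1,\dots,X_n$ be independent with distribution function $F$, and let the continuous distribution function $\Psi$ be an initial guess. Fix $x$ such that $p=F(x)\in(0,1)$ and $\psi(x)=\Psi'(x)\in(0,\infty)$. Put $y=\Psi(x)$ and $B=\Psi\circ F^{-1}$. Let $Y_{[1]}\le\dots\le Y_{[n]}$ be the ordered values of $Y_i=\Psi(X_i)$, with $Y_{[0]}=0$ and $Y_{[n+1]}=1$. De Bruin *et al.* [4] estimate $B$ by
$$B_n(r)=\sum_{j=0}^{n+1}Y_{[j]}\binom{n+1}{j}r^j(1-r)^{n+1-j}.$$
In [2] the corresponding polynomials of all subsamples of size $m$ are averaged, as is done for sample quantiles in [10]. This gives $B_n^{(m)}$, its derivative $b_n^{(m)}$, and the density estimate
$$f_n^{(m)}(x)=\frac{\psi(x)}{b_n^{(m)}(\hat r)},\qquad\text{where } B_n^{(m)}(\hat r)=y. \tag{1}$$
The original estimates $b_n$ and $f_n$ are the case $m=n$.

The report [1] proves asymptotic normality of $b_n(p)$ when $B''$ is bounded. Its Theorem 3.1 does the same for $f_n(x)$, but only when $\Psi=F$, and the authors doubt whether that theorem is true in general. For $f_n^{(m)}$ they give heuristic arguments only.

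We use two conditions, both local at $x$.

**(D)** $F'(x)=f(x)$ exists and lies in $(0,\infty)$. We then write $b=B'(p)=\psi(x)/f(x)$.

**(R)** There are $0<\alpha\le\beta$, $\Lambda\ge1$ and $0<t_0<\min(p,1-p)$ such that $B(p+t)-y$ has the sign of $t$ for $0<|t|\le t_0$, and
$$\Lambda^{-1}\Big|\frac t{t'}\Big|^{\alpha}\le\frac{|B(p+t)-y|}{|B(p+t')-y|}\le\Lambda\Big|\frac t{t'}\Big|^{\beta}\qquad(0<|t'|\le|t|\le t_0).$$

Condition (R) is in the spirit of Smirnov's conditions for central order statistics [11]. It holds if $|F(x+t)-F(x)|\asymp|t|^{\lambda}$ as $t\to0$, for some $\lambda>0$. So it follows from (D). It also allows the density to jump between positive values, or to have a two-sided zero or pole of power type.

Our main result is Theorem 3.1. Under (R) it gives a normal approximation for $f_n^{(m)}(x)$ with an error bound, and a standard error computed from the data. Both are valid uniformly in $2\le m\le n$, which includes the small values of $m$ used in practice. Under (D), and for $m\to\infty$, the standard deviation of $f_n^{(m)}(x)$ is asymptotic to $f(x)\sigma_{n,m}$, where
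$$\sigma_{n,m}=\frac{m^{1/4}\,n^{-1/2}}{\sqrt[4]{4\pi p(1-p)(2-m/n)}}. \tag{2}$$

Condition (D) is not enough for the quantile density estimate $b_n^{(m)}(p)$. Section 2 gives a necessary and sufficient additional condition. Section 4 studies the bias. In particular, the conclusion of Theorem 3.1 of [1] holds for a wrong guess if $f$ and $\psi$ are positive and Hölder continuous of order above $\frac12$ at $x$, and it can fail at order $\frac12$.

Apart from [1], the closest work known to us is the following. Hjort [7] and Hjort and Petrone [8] derive a variant of $f_n$ from the Dirichlet process, and [7] notes its resemblance to a Gaussian kernel estimate with bandwidth of order $n^{-1/2}$. Cheng [3] proves uniform consistency for a general class of quantile density estimates. Falk [5] and Jacobsen and Neumeyer [9] prove asymptotic normality of kernel and local polynomial quantile density estimates. They assume at least two derivatives of the quantile function near $p$, and a bandwidth $h\to0$ with $nh^2\to\infty$. Here $h\asymp m^{-1/2}$, so that range corresponds neither to $m=n$ nor to fixed $m$.

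## 2 The limit distribution of $b_n^{(m)}(p)$

The sample displaces the smoothing window by a random amount of order $n^{-1/2}$. When $m\asymp n$, this is as large as the window itself. Three lemmas separate this displacement from the local noise.

Throughout, (R) holds, $n$ is large and $2\le m\le n$. The constants $c,C>0$, and those implicit in $O$ and $\asymp$, may depend on $F,\Psi,x$ and on fixed auxiliary parameters. They never depend on $n$, $m$ or the sample. We write $\hat B,\hat b,\hat f$ for $B_n^{(m)},b_n^{(m)},f_n^{(m)}(x)$, and $\Phi,\phi$ for the standard normal distribution function and density. Put
$$h^2=p(1-p)\Big(\frac2m-\frac1n\Big),\qquad \varepsilon=(nh)^{-1/2}.$$
Then $h\asymp m^{-1/2}$, $\varepsilon\asymp m^{1/4}n^{-1/2}\le n^{-1/4}$, $\varepsilon^2\le Ch$ and $\sigma_{n,m}^2=\varepsilon^2\int\phi^2$.

Take $X_i=F^{-1}(U_i)$ with $U_i$ independent and uniform on $(0,1)$, and let $G_n$ be the empirical distribution function of the $U_i$. Let $\mu$ be the probability measure on $[0,1]$ with $\mu[0,u)=B(u)$, and extend $B$ to the real line by $B(u)=\mu(-\infty,u)$. By (R), $B$ is continuous at $p$ and $B(p)=y$. The spacings are
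$$d_i=Y_{[i+1]}-Y_{[i]}=\mu\{u:G_n(u)=i/n\}.$$

Let $S_k$ be binomial $(k,r)$. Independently, let $H_{n,i,m}$ be the number of elements $\le i$ in a random $m$-subset of $\{1,\dots,n\}$. Define
$$K(r,i)=\mathrm P(S_{m+1}>H_{n,i,m}),\qquad w_i(r)=K(r,i-1)-K(r,i)\quad(1\le i\le n),$$
and $w_0=(1-r)^{m+1}$, $w_{n+1}=r^{m+1}$. The $j$th order statistic of the random subsample is $\sum_id_i1\{H_{n,i,m}<j\}$, for $0\le j\le m+1$. Therefore
$$\hat B(r)=\sum_{i=0}^nd_iK(r,i)=\int K(r,nG_n(u))\,\mu(du)=\sum_{i=0}^{n+1}w_i(r)Y_{[i]}. \tag{3}$$
Replacing $Y_{[i]}$ by $B(i/n)$ for $1\le i\le n$ gives the deterministic counterparts
$$\tilde B(r)=\int K(r,\lfloor nu\rfloor)\,\mu(du),\qquad\tilde b=\tilde B',\qquad\tilde r=\tilde B^{-1}(y),\qquad\tilde f=\psi(x)/\tilde b(\tilde r).$$
Both $\hat B$ and $\tilde B$ map $[0,1]$ onto itself and have positive derivative on $(0,1)$. Finally, let $\Delta$ denote the forward difference, and put
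$$K_j(r,u)=h^j\partial_r^jK(r,\lfloor nu\rfloor),\qquad W_j(r,u)=nh^{j+1}w^{(j)}_{\lfloor nu\rfloor\vee1}(r).$$

**Lemma 2.1** *Let $r$ range over a compact interval $J\subset(0,1)$ and $u$ over $[0,1]$. Put $v=(r-u)/h$ and $\eta^2=r(1-r)/m+u(1-u)(1/m-1/n)$. If $1\le j+l\le3$, $l\le2$, $0\le i\le n-l$ and $|i-nu|\le4$, then*
$$\eta^{j+l}n^l\,\partial_r^j\Delta^lK(r,i)=(-1)^l\Phi^{(j+l)}\Big(\frac{r-u}\eta\Big)+O(he^{-c|v|}). \tag{4}$$
*Consequently*
$$|W_j|\le Ce^{-c|v|},\qquad|W_j-K_{j+1}|\le Che^{-c|v|}\qquad(j=0,1). \tag{5}$$
*If in addition $(r-p)/h$ is bounded, then*
$$K_j(r,u)=\Phi^{(j)}(v)+O(he^{-c|v|})\qquad(j=0,1,2). \tag{6}$$

**Proof.** For any function $g$ on the integers, $\partial_r\mathbf Eg(S_k)=k\,\mathbf E\Delta g(S_{k-1})$. Conditioning on whether $i+1$ belongs to the subset gives
$$\mathbf Eg(H_{n,i+1,m})-\mathbf Eg(H_{n,i,m})=\frac mn\,\mathbf E\Delta g(H_{n-1,i,m-1}).$$
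Write $\chi=1_{(0,\infty)}$, and $(m)_l$ for a falling factorial. The two rules yield
$$\partial_r^j\Delta^lK(r,i)=(-1)^l(m+1)_j\frac{(m)_l}{(n)_l}\,\mathbf E\Delta^{j+l}\chi(V),\qquad V=S_{m+1-j}-H_{n-l,i,m-l}-l. \tag{7}$$
For bounded $m$, (4) only asserts boundedness, which is clear from (7). So let $m$ be large.

Every hypergeometric variable is distributed as a sum of independent Bernoulli variables [12]. Hence $V$ is such a sum, up to an integer shift. Its mean is $m(r-u)+O(1)$ and its variance is $\varsigma^2=m^2\eta^2+O(1)\asymp m$. Thus $\eta\asymp h$, and
$$\nu:=\mathbf EV/\varsigma=(r-u)/\eta+O(h).$$
Choose $\lambda=\pm1$ with $\lambda\nu=-|\nu|$. Put $\omega=\lambda+\mathrm i\theta$ and $\varphi(\omega)=\mathbf Ee^{\omega(V-\mathbf EV)/\varsigma}$. Since $\Delta\chi=1_{\{0\}}$, Fourier inversion gives, for $k=j+l$,
$$\varsigma^k\mathbf E\Delta^k\chi(V)=\frac1{2\pi}\int_{-\pi\varsigma}^{\pi\varsigma}\{\varsigma(e^{\omega/\varsigma}-1)\}^{k-1}e^{\omega\nu}\varphi(\omega)\,d\theta,\qquad\Phi^{(k)}(\nu)=\frac1{2\pi}\int_{\mathbb R}\omega^{k-1}e^{\omega\nu+\omega^2/2}\,d\theta.$$

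We compare the integrals by the classical tilting argument. Exponential tilting with parameter $\lambda/\varsigma$ changes the variance of each Bernoulli summand by a bounded factor. The characteristic function of a Bernoulli variable with variance $s^2$ has squared modulus $1-4s^2\sin^2(\theta/2)$. Since $\varphi(\lambda)\le e$, it follows that $|\varphi(\omega)|\le Ce^{-c\theta^2}$ for $|\theta|\le\pi\varsigma$. For $|\theta|\le\varsigma^{1/3}$, expanding the logarithm of each factor gives $\varphi(\omega)=e^{\omega^2/2}\{1+O(|\omega|^3/\varsigma)\}$. The two integrals therefore differ by $O(\varsigma^{-1}e^{-|\nu|})$. With (7), this proves (4).

The bounds (5) follow at once, because the leading terms of $W_j$ and $K_{j+1}$ agree. If $(r-p)/h$ is bounded, then $\eta/h=1+O(h(1+|v|))$, which gives (6) for $j=1,2$. For $j=0$, use $K(r,i)=\sum_{k>i}w_k$ if $u\ge r$, and $1-K(r,i)=\sum_{k\le i}w_k$ if $u<r$. Insert $W_0=\phi(v)+O(he^{-c|v|})$. The resulting Riemann sums have mesh $\varepsilon^2\le Ch$, while $w_0,w_{n+1}\le e^{-c/h^2}$ and $|v|\le1/h$. This gives (6) for $j=0$. □

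The next lemma is a Taylor expansion in which a common shift $\xi$ of both arguments leaves a remainder of order $\xi^2/h$, rather than $\xi^2/h^2$.

**Lemma 2.2** *Let $r,r'\in J$ and $u,u'\in[0,1]$ satisfy $r'=r+\xi+hs$ and $u'=u+\xi+hz$, with $|s|\le1$. Put $\delta=\varepsilon+|\xi|h^{-1/2}+|s|+|z|$ and $v=(r-u)/h$. For $g\in\{K_0,K_1,K_2,W_0,W_1\}$,*
$$g(r',u')=g(r,u)+O(\delta e^{-c|v|+c|z|}). \tag{8}$$
*For $j=0,1$,*
$$K_j(r',u')=K_j(r,u)+\frac{r'-r}hK_{j+1}(r,u)-\frac{u'-u}hW_j(r,u)+O(\delta^2e^{-c|v|+c|z|}). \tag{9}$$

**Proof.** Let $\vartheta_1,\vartheta_2,\vartheta_3$ be independent and uniform on $(0,1)$, and consider the cubic spline
$$k(r,u)=\mathbf EK\big(r,\lfloor(n-2)u+\vartheta_1+\vartheta_2+\vartheta_3\rfloor\big).$$
It is a polynomial in $r$ and twice continuously differentiable in $u$, with
$$\partial_u^lk=(n-2)^l\,\mathbf E\Delta^lK\big(r,\lfloor(n-2)u+\vartheta_1+\dots+\vartheta_{3-l}\rfloor\big)\qquad(l\le2).$$
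Let $D_1=h\partial_r$ and $D_2=h\partial_u$. By (4), for the same $j,l$ as there,
$$D_1^jD_2^lk=(-1)^l(h/\eta)^{j+l}\Phi^{(j+l)}((r-u)/\eta)+O(he^{-c|v|}).$$
All these derivatives are $O(e^{-c|v|})$. A homogeneous combination of them that contains the factor $D_1+D_2$ is $O(he^{-c|v|})$, because its leading terms cancel.

Differentiation along the segment from $(r,u)$ to $(r',u')$ is the operator
$$\mathcal D=(\xi/h)(D_1+D_2)+sD_1+zD_2.$$
On this segment $v$ changes by at most $1+|z|$. Hence $\mathcal D$ applied to $k$, $D_1k$, $D_1^2k$, $D_2k$ or $D_1D_2k$ is $O(\delta e^{-c|v|+c|z|})$. For $j=0,1$,
$$|\mathcal D^2D_1^jk|\le C\{\xi^2/h+|\xi|(|s|+|z|)+(|s|+|z|)^2\}e^{-c|v|+c|z|}.$$
Taylor's formula proves (8) and (9) with $D_1^jk$ in place of $K_j$ and $-D_1^jD_2k$ in place of $W_j$.

These replacements move the index $i$ by a bounded amount, and in the second case change a factor $n$ into $n-2$. By (4), each causes an error $O(\varepsilon^2e^{-c|v|+c|z|})$ at either end of the segment. In (9) some of these errors are multiplied by at most $|\xi|/h+|s|+|z|$. Since $\varepsilon\le Ch^{1/2}$, we have $\varepsilon^2(|\xi|/h+|s|+|z|)\le C\delta^2$, which completes the proof. □

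We apply the lemma with $u'=G_n(u)$. From now on
$$\xi=G_n(p)-p,\qquad t=\frac{u-p}h,\qquad z=\frac{G_n(u)-u-\xi}h,\qquad Z=\frac z\varepsilon,\qquad\mathcal E=e^{-c|t|+c|z|},$$
the last four being functions of $u$. Put $a=B(p+\min(h,t_0))-y$ and $\mu_h=\mu/a$. Then
$$\mu_h\{|t|\le L\}\le CL^\beta\qquad(L\ge1). \tag{10}$$
For $hL\le t_0/2$ this is immediate from (R). Otherwise it follows from $1/a\le Ch^{-\beta}$.

**Lemma 2.3** *For each fixed $c>0$ and $q\ge1$, the variable*
$$M=1+\sqrt n|\xi|+\int(1+|t|+\sqrt n|\xi|+|Z|)^2\,\mathcal E\,d\mu_h$$
*satisfies $\|M\|_q\le C$ for all large $n$, uniformly in $m$.*

**Proof.** Up to sign, $nhz$ is a centred binomial $(n,h|t|)$ variable, and $Z=\varepsilon nhz$. Hence $\mathbf Ee^{\lambda Z}\le e^{\lambda^2|t|}$ for $|\lambda|\le1/\varepsilon$. Taking $\lambda=\pm(1+|t|)^{-1/2}$ gives $\|Z\|_{4q}\le C(1+|t|)^{1/2}$. Taking $\lambda=\pm2qc\varepsilon$ gives $\|\mathcal E\|_{2q}\le2e^{-c|t|/2}$ for large $n$. Every moment of $\sqrt n\,\xi$ is bounded. The claim now follows from (10) and the inequalities of Minkowski and Cauchy–Schwarz. □

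**Theorem 2.1** *Assume (D) and let $m\to\infty$, $m\le n$. Then*
$$b_n^{(m)}(p)=\tilde b(p-\xi)+b\,\sigma_{n,m}N_n,$$
*where $\mathbf E(e^{\mathrm i\lambda N_n}\mid\xi)\to e^{-\lambda^2/2}$ in probability for every real $\lambda$. Consequently, for constants $c_n$,*
$$\frac{b_n^{(m)}(p)-c_n}{b\,\sigma_{n,m}}\xrightarrow{d}\mathcal N(0,1)\quad\text{if and only if}\quad\tilde b(p-\xi)-c_n=o_P(\sigma_{n,m}).$$

**Proof.** Under (D), $a/h\to b$, and in the coordinate $t$ the measure $\mu_h$ converges vaguely to Lebesgue measure. By tightness it suffices to work on $\{\sqrt n|\xi|\le L\}$ with $L$ fixed. There $\zeta=\xi/h$ is bounded. Integrate (9) with $j=1$, $r=p-\xi$ and $r'=p$, and use (5) and (6):
$$\begin{aligned}\frac ha\{\hat b(p)-\tilde b(p-\xi)\}&=\int\{\zeta(K_2-W_1)-zW_1\}\,d\mu_h+O(\varepsilon^2M)\\&=\int z\,\phi'(t+\zeta)\,d\mu_h+O(|\xi|+h\varepsilon M+\varepsilon^2M).\end{aligned}$$
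The remainder is $o_P(\varepsilon)$. The last integral equals $\varepsilon^2\sum_{i=1}^n\{g_\zeta(U_i)-\int_0^1g_\zeta\}$, where
$$g_\zeta(u')=\int(1\{u'\le u\}-1\{u'\le p\})\,\phi'(t+\zeta)\,\mu_h(du).$$
By (10) and vague convergence, $|g_\zeta(p+ht)|\le Ce^{-|t|}$ and $g_\zeta(p+ht)+\phi(t+\zeta)\to0$ for each $t$, uniformly for bounded $\zeta$.

Given $\xi$, the unordered sample consists of independent points, $n(p+\xi)$ of them uniform on $[0,p]$ and the others uniform on $(p,1]$. So the sum has bounded, conditionally independent terms. Its conditional mean is $O(nh|\xi|)=o(\sqrt{nh})$, and its conditional variance is $nh(\int\phi^2+o(1))$. Since $nh\to\infty$, Lindeberg's theorem applies along every admissible sequence of values of $\xi$. This proves the first assertion.

It follows that
$$\mathbf E\exp\Big(\mathrm i\lambda\frac{\hat b(p)-c_n}{b\sigma_{n,m}}\Big)=e^{-\lambda^2/2}\,\mathbf E\exp\Big(\mathrm i\lambda\frac{\tilde b(p-\xi)-c_n}{b\sigma_{n,m}}\Big)+o(1),$$
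and the continuity theorem gives the equivalence. □

## 3 The limit distribution of $f_n^{(m)}(x)$

In (1) the quantile density is evaluated at $\hat r$, and $\hat r$ moves along with the displacement $\xi$. For this reason the density estimate needs no condition like the one in Theorem 2.1.

We estimate the relative standard error by the plug-in form of the delta method:
$$\hat\sigma^2=\sum_{i,j=1}^{n-1}\Big(\min(i,j)-\frac{ij}n\Big)e_ie_j,\qquad e_i=d_i\,\Big(\frac{w_i}{\hat b}\Big)'(\hat r). \tag{11}$$

**Theorem 3.1** *Assume (R). There is an $n_0$ such that (i) and (ii) hold for $\hat f=f_n^{(m)}(x)$, uniformly in $n\ge n_0$ and $2\le m\le n$.*

*(i) We have $\mathbf E\hat f=\tilde f\{1+O(m^{1/2}/n)\}$ and $\sqrt{\operatorname{Var}\hat f}\asymp\tilde f\,m^{1/4}n^{-1/2}$, and*
$$\int_{\mathbb R}\Big|\mathrm P\Big(\frac{\hat f-\mathbf E\hat f}{\sqrt{\operatorname{Var}\hat f}}\le\lambda\Big)-\Phi(\lambda)\Big|\,d\lambda\le C\,m^{1/4}n^{-1/2}.$$

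*(ii) For every $\theta\in(0,1)$,*
$$\sup_\lambda\big|\mathrm P(\hat f-\mathbf E\hat f\le\lambda\hat f\hat\sigma)-\Phi(\lambda)\big|\le C_\theta\,(m^{1/4}n^{-1/2})^{1-\theta}.$$

*(iii) If (D) holds and $m\to\infty$, then $\mathbf E\hat f\to f(x)$ and $\sqrt{\operatorname{Var}\hat f}\sim f(x)\sigma_{n,m}$.*

By Lebesgue's differentiation theorem, every distribution with a density satisfies (D) at $F$-almost every $x$.

**Proof.** For $j=1,2$ let $q_j=\int K_j(\tilde r,u)\,d\mu_h=h^j\tilde B^{(j)}(\tilde r)/a$ and $\hat q_j=h^j\hat B^{(j)}(\hat r)/a$. Put
$$\gamma(u)=\frac{W_1(\tilde r,u)}{q_1}-\frac{q_2W_0(\tilde r,u)}{q_1^2},\qquad\Gamma(u)=\int_{[u,1]}\gamma\,d\mu_h,\qquad\kappa^2=\frac{\operatorname{Var}\Gamma(U_1)}h.$$
Lemma 3.1 below shows that $\tilde r$ stays in a compact subset of $(0,1)$, that $\kappa\asymp1$, and that
$$|\tilde r-p|\le Ch,\qquad q_1\asymp1,\qquad|q_2|\le C, \tag{12}$$
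$$|\gamma(u)|\le Ce^{-c|t|},\qquad|\Gamma(0)|\le Ch,\qquad|\Gamma(u)|\le C(h+e^{-c|t|/2}). \tag{13}$$
Choose $J$ to contain this compact set in its interior. Let $\Omega=\{M\le\varepsilon^{-1/4}\}$. By Lemma 2.3, $\mathrm P(\Omega^c)=O(n^{-q})$ for every $q$.

*Step 1: locating $\hat r$.* Work on $\Omega$, where $|\xi|\le\varepsilon^{3/4}$. For $|s|\le\varepsilon^{1/2}$ put $Q(s)=\{\hat B(\tilde r+\xi+hs)-y\}/a$. In Lemma 2.2 we now have $\delta=|s|+\varepsilon(1+\sqrt n|\xi|+|Z|)$. Integration of (8) gives
$$|Q(0)|\le C\varepsilon M,\qquad|Q^{(j)}(s)-q_j|\le C(|s|+\varepsilon)M\quad(j=1,2).$$
For large $n$, therefore, $Q'\ge q_1/2$ on this interval, and $Q$ has a zero $\hat s$ in it. Hence
$$\hat r=\tilde r+\xi+h\hat s,\qquad|\hat s|\le C\varepsilon M,\qquad|\hat q_j-q_j|\le C\varepsilon M^2\le C\varepsilon^{1/2}. \tag{14}$$

*Step 2: linearization.* Put $T_j=h^{-1}\int(G_n(u)-u)W_j(\tilde r,u)\,d\mu_h$. Integrating (9) with $r=\tilde r$ and $r'=\hat r$ gives, on $\Omega$,
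$$0=q_1\frac{\hat r-\tilde r}h-T_0+O(\varepsilon^2M^3),\qquad\hat q_1-q_1=q_2\frac{\hat r-\tilde r}h-T_1+O(\varepsilon^2M^3).$$
Eliminate $\hat r-\tilde r$, and use $\hat f/\tilde f=q_1/\hat q_1$ together with (14). The result is
$$\frac{\hat f}{\tilde f}=1+T+O(\varepsilon^2M^4),\qquad T=\frac1h\int(G_n(u)-u)\gamma\,d\mu_h=\varepsilon^2\sum_{i=1}^n\{\Gamma(U_i)-\mathbf E\Gamma(U_i)\}. \tag{15}$$
Off $\Omega$ we use $|T|\le C/h$ and $\hat f/\tilde f\le(m+1)/\hat b(\hat r)$; the latter holds because $\partial_rK\le m+1$. By Lemma 3.2 below, the fourth moments of these bounds grow at most polynomially in $n$. Cauchy–Schwarz and Lemma 2.3 then give
$$\|\hat f/\tilde f-1-T\|_2\le C\varepsilon^2. \tag{16}$$

*Step 3: proof of (i) and (iii).* We have $\mathbf ET=0$ and $\operatorname{Var}T=\varepsilon^2\kappa^2$. By (16),
$$\mathbf E\hat f=\tilde f\{1+O(\varepsilon^2)\},\qquad\sqrt{\operatorname{Var}\hat f}=\tilde f\varepsilon\kappa\{1+O(\varepsilon)\},$$
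and the standardized estimate differs from $T/(\varepsilon\kappa)$ by $O(\varepsilon)$ in $L^2$.

The integral in (i) is the Wasserstein distance to the normal law. For a standardized sum of $n$ i.i.d. variables with third absolute central moment $\rho_3$ and variance $\rho_2$, this distance is at most $\rho_3\rho_2^{-3/2}n^{-1/2}$; see [6]. By the Berry–Esseen theorem, the same bound holds for the Kolmogorov distance. For the summands $\Gamma(U_i)$, (13) gives $\rho_3\le Ch$, and $\rho_2=h\kappa^2$. Both distances are thus $O(\varepsilon)$ for $T/(\varepsilon\kappa)$, which proves (i).

Under (D) with $m\to\infty$, Lemma 3.1 gives $q_1\to1$ and $\kappa^2\to\int\phi^2$. Hence $\tilde b(\tilde r)=aq_1/h\to b$ and $\varepsilon\kappa\sim\sigma_{n,m}$, which proves (iii).

*Step 4: proof of (ii).* Define $\hat\gamma(u)$ like $\gamma(u)$, with $\hat r,G_n(u),\hat q_j$ in place of $\tilde r,u,q_j$. Where $G_n(u)=i/n>0$, it equals $anh(w_i/\hat b)'(\hat r)$. With $\mathcal C(u,u')=\min(u,u')-uu'$, we therefore have
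$$\kappa^2=\frac1h\iint\mathcal C(u,u')\gamma(u)\gamma(u')\,d\mu_h\,d\mu_h,\qquad\frac{\hat\sigma^2}{\varepsilon^2}=\frac1h\iint\mathcal C(G_n(u),G_n(u'))\hat\gamma(u)\hat\gamma(u')\,d\mu_h\,d\mu_h.$$
On $\Omega$, (5), (8) and (14) give
$$|\hat\gamma|\le C\mathcal E,\qquad|\hat\gamma-\gamma|\le C\varepsilon M^2(1+|Z|)\mathcal E,\qquad\Big|\int\hat\gamma\,d\mu_h\Big|\le ChM.$$
For the last bound, note that the integral vanishes when each $W_j$ is replaced by $K_{j+1}$. Now write
$$h^{-1}\mathcal C(u,u')=h^{-1}p(1-p)+\{\min(t,t')-p(t+t')-htt'\}.$$
The same identity holds at $(G_n(u),G_n(u'))$, with $p+\xi,\ t+z,\ t'+z'$ in place of $p,t,t'$.

Since $\int(\hat\gamma-\gamma)\,d\mu_h=O(\varepsilon M^3)$ and $\int(\hat\gamma+\gamma)\,d\mu_h=O(hM)$, the contributions of the two constant terms differ by $O(\varepsilon M^4)$. Since $h|t|\le1$ and $h|t+z|\le1$, the expression in braces is $O(|t|+|t'|)$, and the substitution changes it by $O(|z|+|z'|+|\xi|(|t|+|t'|))$. Its contributions also differ by $O(\varepsilon M^4)$. Thus
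$$\hat\sigma^2/\varepsilon^2=\kappa^2+O(\varepsilon M^4)\qquad\text{on }\Omega.$$
By (14) and (15), $|T|\le C\varepsilon M^2$ on $\Omega$. On the event $\{M\le\varepsilon^{-\theta/6}\}$ we obtain
$$\frac{\hat f-\mathbf E\hat f}{\hat f\hat\sigma}=\frac T{\varepsilon\kappa}+O(\varepsilon M^6)=\frac T{\varepsilon\kappa}+O(\varepsilon^{1-\theta}).$$
The complement of this event has probability $O(\varepsilon)$ by Lemma 2.3. The Kolmogorov bound of Step 3 now gives (ii). □

Two lemmas remain to be proved.

**Lemma 3.1** *For all large $n$, uniformly in $2\le m\le n$, the point $\tilde r$ stays in a compact subset of $(0,1)$, the bounds (12) and (13) hold, and $\kappa\asymp1$. If (D) holds and $m\to\infty$, then $\tilde r-p=o(h)$, $q_1\to1$ and $\kappa^2\to\int\phi^2$.*

**Proof.** Once $\tilde r$ is confined and (12) is known, (13) follows. The bound on $\gamma$ comes from (5), which also gives
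$$\Gamma(0)=q_2/q_1-q_2q_1/q_1^2+O(h)=O(h).$$
The bound on $\Gamma(u)$ comes from (10), using $\Gamma(u)=\Gamma(0)-\int_{[0,u)}\gamma\,d\mu_h$ when $u<p$.

For the other bounds it suffices to show that each sequence of pairs $(n,m)$ with $n\to\infty$ has a subsequence along which they hold. We may therefore assume that $m\to\infty$ or that $m$ is constant.

*Case $m\to\infty$.* The functions $A_h(t)=\{B(p+ht)-y\}/a$ are nondecreasing, and $|A_h(t)|\le C(1+|t|)^\beta$. By Helly's theorem, a subsequence converges to a nondecreasing function $A$ at its continuity points. The lower bound in (R) gives $A(\pm\infty)=\pm\infty$. So the convolution $A_*=A*\phi$ has positive derivative and a unique zero $\tau$.

By (6) and (10),
$$\{\tilde B(p+hs)-y\}/a=(A_h*\phi)(s)+O(h)$$
locally uniformly in $s$, and likewise for the first two derivatives. It follows that $(\tilde r-p)/h\to\tau$ and $q_j\to A_*^{(j)}(\tau)$, which proves (12). By (5) and (6), uniformly in $u=p+ht\in[0,1]$,
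$$\gamma(u)=\gamma_*(t)+o(1)e^{-c|t|},\qquad\gamma_*(t)=\frac{(t-t_*)\phi(t-\tau)}{A_*'(\tau)},\qquad t_*=\tau+\frac{A_*''(\tau)}{A_*'(\tau)}.$$
Hence $\Gamma(p+ht)\to\Gamma_*(t)=\int_t^\infty\gamma_*\,dA$ for almost every $t$. By (13), $\mathbf E\Gamma(U_1)=O(h)$, and $|\Gamma(p+ht)|\le C/(1+|t|)$ because $h|t|\le1$. Dominated convergence gives $\kappa^2\to\int\Gamma_*^2<\infty$. This limit is positive, since $\gamma_*$ has only one zero and $dA$ has unbounded support.

Under (D) we have $A(t)=t$ along every sequence. Then $\tau=t_*=0$, $A_*'=1$ and $\Gamma_*=\phi$, which gives the last assertion.

*Case $m$ constant.* Here $h\asymp a\asymp1$. The inequalities
$$r^{m+1}\le K(r,i)\le1-(1-r)^{m+1},\qquad\partial_rK(r,i)\ge\min(r,1-r)^m$$
confine $\tilde r$ and, with (7), give (12). Pass to a subsequence along which $\tilde r,q_1,q_2$ and $a$ converge. By (7),
$$nw_i(r)=m\sum_{j=1}^m\mathrm P(S_{m+1}=j)\,\mathrm P(H_{n-1,i-1,m-1}=j-1)\qquad(1\le i\le n). \tag{17}$$
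For $i=\lfloor nu\rfloor\vee1$ the hypergeometric probabilities converge, uniformly in $u$, to binomial $(m-1,u)$ probabilities. Also $\partial_r\log\mathrm P(S_{m+1}=j)$ is affine and strictly increasing in $j$. So $\gamma$ converges uniformly to a polynomial
$$\sum_{j=1}^mc_j(j-j_*)u^{j-1}(1-u)^{m-j},\qquad c_j>0,\quad j_*\in\mathbb R.$$
This polynomial is not identically zero, because $m\ge2$. By (R), $\mu$ has infinitely many points of support in $(0,1)$. The limit of $\Gamma$ is therefore not almost everywhere constant, and $\kappa$ has a finite positive limit. □

**Lemma 3.2** *There is an integer $l$ such that $\mathbf E\,\hat b(\hat r)^{-4}\le Cn^l$ for $n\ge l$, uniformly in $m$.*

**Proof.** The variable $V=S_m-H_{n,i,m}$ takes values in $\{-m,\dots,m\}$. It is unimodal, being a shifted sum of independent Bernoulli variables. Hence
$$\partial_rK=(m+1)\mathrm P(V=0)\ge\min\{\mathrm P(V\ge0),\mathrm P(V\le0)\}\ge\min(K,1-K).$$
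The $w_i(r)$ are nonnegative and sum to one. So (3) and Jensen's inequality give, with all weights evaluated at $\hat r$,
$$\hat b(\hat r)\ge\sum_id_iK(\hat r,i)\{1-K(\hat r,i)\}=\frac12\sum_{i,j}w_iw_j|Y_{[i]}-Y_{[j]}|\ge\frac12\sum_{i=0}^{n+1}w_i|Y_{[i]}-y|.$$
Fix an integer $l>4\beta$, and let $\rho\le1$ be the $l$th smallest of $|Y_1-y|,\dots,|Y_n-y|$. By (17), for $1\le i\le n$,
$$w_i(r)\le\max_j\mathrm P(S_{m+1}=j)\le C\{(m+1)r(1-r)\}^{-1/2}.$$
If $(m+1)\hat r(1-\hat r)$ exceeds a suitable constant $L$, the observations closer to $y$ than $\rho$ thus carry total weight at most $\frac12$. Otherwise $\max(w_0,w_{n+1})\ge e^{-4L}$. Since $0<y<1$, both cases give $\hat b(\hat r)\ge c\rho$.

By (R) and monotonicity, $|B(u)-y|\ge c|u-p|^\beta$ on $(0,1)$. Hence $\mathrm P(\rho\le s)\le(Cns^{1/\beta})^l$, and $\mathbf E\rho^{-4}\le Cn^l$. □

## 4 The bias of $f_n(x)$ and $f_n^{(m)}(x)$

Theorem 3.1 centres the estimate at its mean. We now ask when it may be centred at $f(x)$, beginning with $m=n$. Write $\sigma_0=\{4\pi p(1-p)\}^{-1/4}$ and $t_\pm=\max(\pm t,0)$, and let $N,N'$ be independent standard normal variables.

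**Theorem 4.1** *Assume (D) and let $m=n$. Then*
$$n^{1/4}(f_n(x)-f(x))\xrightarrow{d}\mathcal N(0,f(x)^2\sigma_0^2) \tag{18}$$
*if and only if $\tilde f-f(x)=o(n^{-1/4})$. Suppose further that, for real $\lambda_+,\lambda_-$,*
$$B(p+t)=y+bt+\tfrac23\big(\lambda_+t_+^{3/2}-\lambda_-t_-^{3/2}\big)+o(|t|^{3/2}),$$
*and put $g(s)=b^{-1}\{p(1-p)\}^{1/4}\,\mathbf E\{\lambda_+(s+N)_+^{1/2}+\lambda_-(s+N)_-^{1/2}\}$. Then*
$$n^{1/4}\Big(\frac{f_n(x)}{f(x)}-1\Big)\xrightarrow{d}-g(0)+\sigma_0N,\qquad n^{1/4}\Big(\frac{b_n(p)}b-1\Big)\xrightarrow{d}g(N')+\sigma_0N.$$

**Proof.** By Theorem 3.1, $n^{1/4}(f_n(x)-\tilde f)$ converges in law to $f(x)\sigma_0N$. This proves the equivalence.

By (6), integration by parts and dominated convergence, locally uniformly in $s$,
$$\tilde b(p+hs)=\frac1h\int\phi'(s-t)B(p+ht)\,dt+O(h)=b\{1+n^{-1/4}g(s)+o(n^{-1/4})\}.$$
The first limit follows because $\tilde r-p=o(h)$. The second follows from Theorem 2.1, because $-\xi/h$ is asymptotically standard normal. □

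The case $\lambda_+=\lambda_-=0$ covers all $f$ and $\psi$ that are positive and Hölder continuous of order above $\frac12$ at $x$. So (18) holds for these, without the restriction $\Psi=F$ of [1].

Every other pair $(\lambda_+,\lambda_-)$ occurs for a uniform $\Psi$ and some continuous positive density on $[0,1]$. It suffices to take $B'(p+t)=1+\lambda_+t_+^{1/2}+\lambda_-t_-^{1/2}$ for small $t$, and to extend it to a continuous positive function with integral one. If $\lambda_++\lambda_-\ne0$, then $g(0)\ne0$ and (18) fails. The exponent $\frac12$ is therefore sharp.

If $\lambda_+=-\lambda_-\ne0$, then (18) holds although $b_n(p)$ has a non-normal limit. Indeed, $g$ is nonconstant and $|g(s)|\le C(1+|s|)^{1/2}$, so $g(N')$ is not normal. By Cramér's decomposition theorem, neither is $g(N')+\sigma_0N$.

We turn to the choice of $m$.

**Theorem 4.2** *Assume (D), let $B'''(p)$ exist, and let $m\to\infty$, $m\le n$. Put*
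$$\Theta=\frac d{dr}\Big\{r(1-r)\frac{B''(r)}{B'(r)}\Big\}\Big|_{r=p}.$$
*Then*
$$\mathbf Ef_n^{(m)}(x)=f(x)\Big\{1-\frac\Theta m+o\Big(\frac1m\Big)+O\Big(\frac{\sqrt m}n\Big)\Big\}.$$
*If $\Theta\ne0$, the mean squared error is asymptotic to $f(x)^2(\Theta^2m^{-2}+\sigma_{n,m}^2)$. Among sequences $m\to\infty$ it is then asymptotically smallest for*
$$m\sim\big\{4\Theta^2\sqrt{8\pi p(1-p)}\;n\big\}^{2/5},$$
*where it is asymptotic to $5f(x)^2\Theta^2m^{-2}\asymp n^{-4/5}$.*

**Proof.** Let $P$ be the cubic Taylor polynomial of $B$ at $p$, and put $P_*(r)=\sum_{i=0}^{n+1}w_i(r)P(i/n)$. For $r-p=O(h)$, the weights $w_0,w_{n+1}$ and their derivatives are exponentially small in $m$. So (5) gives, uniformly for such $r$,
$$\tilde B(r)=P_*(r)+o(h^3),\qquad\tilde b(r)=P_*'(r)+o(h^2).$$

Write $[i]_l=i(i+1)\cdots(i+l-1)$. Consider the $S_{m+1}$th order statistic of a random $m$-subsample of $U_1,\dots,U_n$, with end values $0$ and $1$ as before. Its rank in the full sample has law $(w_i(r))$ and is independent of the ordered sample. Computing its $l$th moment in the full sample and in the subsample gives, for $l=1,2,3$,
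$$\sum_{i=0}^{n+1}w_i(r)\frac{[i]_l}{[n+1]_l}=\frac{\mathbf E[S_{m+1}]_l}{[m+1]_l}=r^l+\frac{l(l-1)}mr^{l-1}(1-r)+O(m^{-2}).$$
As a polynomial in $i/n$, the ratio $[i]_l/[n+1]_l$ has coefficients within $O(1/n)$ of those of $(i/n)^l$. Therefore
$$P_*(r)=P(r)+\frac{r(1-r)}mP''(r)+O(m^{-2}+n^{-1}).$$
These error bounds hold for the coefficients of cubic polynomials in $r$, so the relation may be differentiated.

We know that $\tilde r-p=o(h)$ and $\tilde B(\tilde r)=y$. Hence, up to errors $o(1/m)+O(1/n)$,
$$\tilde r-p=-\frac{p(1-p)B''(p)}{mb},\qquad\tilde b(\tilde r)=b+B''(p)(\tilde r-p)+\frac{(1-2p)B''(p)+p(1-p)B'''(p)}m=b\Big(1+\frac\Theta m\Big).$$
Theorem 3.1(i) now gives the mean. Theorem 3.1(iii) gives the mean squared error, since $\sqrt m/n=o(\sigma_{n,m})$. Finally, $\sigma_{n,m}^2\ge\sqrt m/\{n\sqrt{8\pi p(1-p)}\}$, with asymptotic equality if $m=o(n)$. Minimizing the sum of this bound and $\Theta^2m^{-2}$ yields the stated $m$. □

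**Remark.** Section 4 of [1] suggests a standard error for the average over $n/m$ disjoint subsamples, and expects the average over all subsamples to converge faster than $n^{-3/8}$. Under (D) and for $m\to\infty$, formula (2) shows that the standard error of $f_n^{(m)}(x)$ is asymptotically the suggested one multiplied by $(2-m/n)^{-1/4}$. Under the assumptions of Theorem 4.2, the choice $m\asymp n^{2/5}$ gives a root mean squared error of order $n^{-2/5}$, which confirms that expectation.

## References

[1] C.J. Albers and W. Schaafsma. Details on the standard error of a special density estimate. Report, University of Groningen.

[2] C.J. Albers and W. Schaafsma. Estimating a density by adapting an initial guess. *Computational Statistics & Data Analysis*, 42:27–36, 2003.

[3] C. Cheng. Uniform consistency of generalized kernel estimators of quantile density. *Annals of Statistics*, 23:2285–2291, 1995.

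[4] R. De Bruin, D. Salomé, and W. Schaafsma. A semi-Bayesian method for nonparametric density estimation. *Computational Statistics & Data Analysis*, 30:19–30, 1999.

[5] M. Falk. On the estimation of the quantile density function. *Statistics & Probability Letters*, 4:69–73, 1986.

[6] L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38:1672–1689, 2010.

[7] N.L. Hjort. Topics in nonparametric Bayesian statistics. arXiv:2605.20817.

[8] N.L. Hjort and S. Petrone. Nonparametric quantile inference using Dirichlet processes. arXiv:2608.08355.

[9] N. Jacobsen and N. Neumeyer. Local polynomial estimation of quantile density functions. arXiv:2607.16016, 2026.

[10] W.D. Kaigh and P.A. Lachenbruch. A generalized quantile estimator. *Communications in Statistics: Theory and Methods*, 11:2217–2238, 1982.

[11] N.V. Smirnov. Limit distributions for the terms of a variational series. *Trudy Matematicheskogo Instituta imeni V.A. Steklova*, 25, 1949.

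[12] V.A. Vatutin and V.G. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and its Applications*, 27:734–743, 1982.
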